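# From binary hypothesis tests to single-parameter quantum metrology: a sharp two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probably approximately correct (PAC) metrology asks how likely an estimate is to land within a tolerance $\delta$ of an unknown parameter. This task is known to be at least as hard as hypothesis testing. We prove a converse for one real parameter in a bounded interval, encoded in arbitrary finite-dimensional states. Let $e_\delta(\tau)$ be the Helstrom error for deciding whether the parameter lies below $\tau-\delta$ or above $\tau+\delta$. A single copy then suffices to reach tolerance $\delta+h$ with Bayesian error at most $2(h^{-1}\int e_\delta)^{2/3}$, in every dimension. Commuting states allow the exponent one. In general $2/3$ is optimal, even if the tolerance is enlarged by any fixed factor. The proof rests on an inequality of Cramér–Rao type that determines the optimal error of the binned estimation problem within a factor of three. The same method gives a measurement built from one linear equation and a Gram–Schmidt procedure. On $n$ independent copies of any such family, it attains the optimal error exponent with the tolerance enlarged by $1/n$. For families whose fidelities obey Gaussian bounds, we also attain Cramér–Rao scaling at every sample size.

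---

A quantum sensor that is run only a few times must still report an error bar that holds with a stated probability. The quantum Cramér–Rao bound limits a variance and supplies no such guarantee. Meyer, Khatri, Stilck França, Eisert and Faist [1] therefore introduced PAC metrology, in which a protocol succeeds when its estimate $\hat t$ is within $\delta$ of the true value $t$. Their central theorem says that such a protocol must distinguish states whose parameters are more than $2\delta$ apart.

That theorem rules protocols out. Much less is known about what can be achieved. The first open problem of Ref. [1] asks for measurements with near-optimal guarantees. The second asks for better finite-sample Cramér–Rao bounds, ideally with matching protocols.

Classically, tests are easily assembled into an estimator. One asks, for every threshold, on which side of it the parameter lies, and reports the point where the answer changes. For quantum states these tests need not commute. The quantum union bound [2] does not justify running them in sequence, because a test whose threshold is near $t$ has an uncertain outcome and can damage the state. The pretty good measurement, a candidate suggested in Ref. [1], also fails. It can miss by any fixed multiple of the tolerance with constant probability, although another measurement never errs [3].

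In this work, we determine the cost of this incompatibility. The key step is to treat overestimation and underestimation separately. We perturb the family of states in two different ways and require orthogonality only between the two perturbed families. Any such pair yields a measurement, and the best pair yields an optimal one.

Earlier works relate estimation to testing through lower bounds on the error [1,4–6]. Achievable error exponents were obtained for commuting states and fixed measurement sequences [1], and in the limit of small tolerance [7]. Converse reductions are known for the exact identification of one of finitely many states [8–13]. There every pair of hypotheses has to be distinguished, whereas metrology allows neighbours to be confused. Section I of the supplementary material gives a closer comparison.

Section I summarizes the results. Sections II and III construct the measurements, and Section IV states the two-thirds law. Sections V and VI treat many copies. All proofs are in the supplementary material.

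## I. Overview of the main results

All results concern one real parameter in a bounded interval and finite-dimensional states.

▷ *An attainable inequality of Cramér–Rao type.*

Once the parameter is divided into bins, the optimal error is exactly the cost of an orthogonalization problem (Theorem 3). A functional modelled on the quantum Fisher information determines this cost within a factor of three, whatever the dimension and the number of bins (Theorem 4).

▷ *A sharp converse to the hypothesis testing bound.*

Threshold tests with total error $T$ imply an estimator with error at most $2T^{2/3}$, at a tolerance enlarged by the spacing of the thresholds (Theorem 7). The exponent is optimal for one copy and for asymptotic rates. For one copy it stays optimal under any fixed enlargement of the tolerance (Theorem 9).

▷ *An explicit measurement with the optimal rate.*

One linear equation and a Gram–Schmidt procedure give a measurement that is optimal for the binned problem up to a factor $7\sqrt D$, where $D$ is the sum of the ranks of the bins (Theorem 6). On $n$ independent copies it attains the optimal error exponent, with the tolerance enlarged by $1/n$ (Corollary 10).

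▷ *Guarantees from pairwise fidelities.*

For continuous families of finite Bures length, pairwise fidelities bound the minimax error from above. Under Gaussian bounds on the fidelity, this gives Cramér–Rao scaling for every number of copies (Theorem 11).

## II. Metrology as an orthogonalization problem

Let $t\mapsto\rho(t)$ be a measurable family of states on $\mathcal H=\mathbb C^d$, with prior $\mu$. The parameter ranges over a compact interval $I$ or a finite subset of it. Following Ref. [1], $\eta^*(\delta)$ is the largest probability of $|\hat t-t|\le\delta$ over all measurements. Its worst-case (minimax) counterpart is $\overline\eta^*(\delta)$. A subscript $n$ refers to the family $\rho(t)^{\otimes n}$.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and
$$F_\delta:=\sup_{|t-t'|>2\delta}F(\rho(t),\rho(t')),$$
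with $F_\delta=0$ if there is no such pair.

**Definition 1 (Binned ensemble).** A binned ensemble at tolerance $\delta$ consists of disjoint intervals $C_1<\dots<C_K$ and operators $A_i\ge0$ with $\sum_i\operatorname{Tr}A_i=1$. The bin $C_i$ has endpoints $a_i\le b_i\le a_i+2\delta$ and may be a single point. The *binned error* of a POVM $Q$ is
$$\sum_i\operatorname{Tr}\big[A_i\,Q\big(\hat t\notin[b_i-\delta,\,a_i+\delta]\big)\big].$$
Its minimum over all POVMs is denoted by $\varepsilon_\delta$.

An estimate thus counts as correct when it is within $\delta$ of the whole bin. Unless stated otherwise, the bins carry the prior and $A_i=\int_{C_i}\rho\,\mathrm d\mu$. For bins of length at most $h$,
$$1-\eta^*(\delta+h)\;\le\;\varepsilon_{\delta+h}\;\le\;1-\eta^*(\delta).\tag{1}$$
For a finitely supported prior we can take $h=0$, and nothing is lost.

We write $i\prec k$ if $b_k-a_i>2\delta$, meaning that no estimate is correct for both bins. This implies $i<k$, and
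$$i'\le i\prec k\le k'\quad\Longrightarrow\quad i'\prec k'.\tag{2}$$
Property (2) is where we use that there is only one parameter.

Factor $A_i=V_iV_i^\dagger$ with $V_i:\mathcal E_i\to\mathcal H$ and $\dim\mathcal E_i=\operatorname{rank}A_i$. Set
$$\mathcal E=\bigoplus_i\mathcal E_i,\qquad D=\dim\mathcal E,\qquad V=(V_1,\dots,V_K),\qquad G=V^\dagger V.$$
The Gram matrix $G$ is a state on $\mathcal E$. Let $\mathcal T$ be the space of block matrices on $\mathcal E$ that are supported on the blocks $(i,k)$ with $i\prec k$. Let $\mathcal P$ be the projection onto $\mathcal T$, which sets all other blocks to zero.

**Definition 2 (Gram–Schmidt measurement).** Let $\phi=(\phi_1,\dots,\phi_K)$ map $\mathcal E$ into a space containing $\mathcal H$. For $j<K$, let $P_j$ project onto the sum of the ranges of $\phi_1,\dots,\phi_j$. Put $P_0=0$ and $P_K=\mathbb I$. The measurement has effects $P_j-P_{j-1}$, compressed to $\mathcal H$. On outcome $j$ it reports $\hat t=a_j+\delta$.

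**Theorem 3 (Orthogonalization principle).** For every binned ensemble,
$$\varepsilon_\delta=\min\big\{\|V-\phi\|_2^2+\|V-\chi\|_2^2\;\big|\;\mathcal P(\phi^\dagger\chi)=0\big\},\tag{3}$$
where $\phi$ and $\chi$ map $\mathcal E$ into a common space containing $\mathcal H$. For every feasible pair, the binned error of the Gram–Schmidt measurement of $\phi$ is at most the objective value.

The family $\phi$ protects against overestimation and $\chi$ against underestimation. Only $\phi$ is needed to perform the measurement.

## III. An attainable inequality of Cramér–Rao type

The quantum Fisher information is the maximum of $2\operatorname{Tr}[\dot\rho L]-\operatorname{Tr}[\rho L^2]$ over Hermitian $L$. In our analogue, $G$ replaces $\rho$, and the overlaps $\mathcal PG$ between distant bins replace $\dot\rho$. Define
$$\sigma(\Theta)^2:=\tfrac12\operatorname{Tr}\big[G(\Theta\Theta^\dagger+\Theta^\dagger\Theta)\big],$$
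$$\mathcal J_\delta:=\max_{\Theta\in\mathcal T,\ \|\Theta\|\le1}\big\{2\operatorname{Re}\operatorname{Tr}[\Theta^\dagger G]-\sigma(\Theta)^2\big\}.\tag{4}$$

**Theorem 4 (Single-shot inequality and its attainability).** For every binned ensemble and every $\Theta\in\mathcal T$,
$$|\operatorname{Tr}[\Theta^\dagger G]|\le\sqrt{2\varepsilon_\delta}\;\sigma(\Theta)+\tfrac12\varepsilon_\delta\|\Theta\|.\tag{5}$$
Moreover,
$$\tfrac13\mathcal J_\delta\le\varepsilon_\delta\le\mathcal J_\delta.\tag{6}$$

The upper bound comes from the following construction.

**Lemma 5 (Measurement from a Lyapunov equation).** Suppose that matrices $\Theta$ and $S$ on $\mathcal E$ satisfy
$$\mathcal P\big(\tfrac12(G\Theta+\Theta G)+S\big)=\mathcal PG.\tag{7}$$
Write $S=U|S|$ with $U$ unitary. The Gram–Schmidt measurement of
$$\phi=\big(V-\tfrac12V\Theta^\dagger\big)\oplus\tfrac12V\Theta^\dagger\oplus|S|^{1/2}U^\dagger,$$
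viewed as a map $\mathcal E\to\mathcal H\oplus\mathcal H\oplus\mathcal E$, has binned error at most $\sigma(\Theta)^2+2\|S\|_1$.

The choice $S=\lambda\Theta$ makes Eq. (7) linear. It then resembles the equation for the symmetric logarithmic derivative.

**Theorem 6 (Explicit near-optimal measurement).** For every binned ensemble and $\lambda>0$, the equation
$$\tfrac12\mathcal P(G\Theta+\Theta G)+\lambda\Theta=\mathcal PG\tag{8}$$
has a unique solution $\Theta\in\mathcal T$. If $\lambda\ge\varepsilon_\delta$, the measurement of Lemma 5 has binned error at most
$$\sigma(\Theta)^2+2\lambda\|\Theta\|_1\;\le\;\tfrac94\varepsilon_\delta+3\sqrt{D\lambda\varepsilon_\delta}.\tag{9}$$
This is at most $7\sqrt D\,\varepsilon_\delta$ if $\varepsilon_\delta\le\lambda\le2\varepsilon_\delta$. It is zero for all $\lambda$ if $\varepsilon_\delta=0$.

The left-hand side of Eq. (9) is computable and bounds the error for every $\lambda$. A suitable $\lambda$ can therefore be chosen by comparing powers of two.

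## IV. From binary hypothesis testing to metrology

For a threshold $\tau$, consider the hypotheses $t<\tau-\delta$ and $t>\tau+\delta$. Either answer is accepted for values in between. The optimal Bayesian error is given by Helstrom's formula [14],
$$e_\delta(\tau)=\tfrac12\big(\operatorname{Tr}[L_\tau+R_\tau]-\|L_\tau-R_\tau\|_1\big),$$
where $L_\tau=\int_{t<\tau-\delta}\rho\,\mathrm d\mu$ and $R_\tau=\int_{t>\tau+\delta}\rho\,\mathrm d\mu$. Comparing an estimate with $\tau$ is such a test, so
$$\sup_\tau e_\delta(\tau)\le1-\eta^*(\delta).\tag{10}$$
Our main result goes in the other direction.

**Theorem 7 (Two-thirds law).** For every family, every prior and all $\delta,h>0$,
$$1-\eta^*(\delta+h)\le2\left(\frac1h\int e_\delta(\tau)\,\mathrm d\tau\right)^{2/3}.\tag{11}$$
For every binned ensemble,
$$\varepsilon_\delta\le2\Big(\sum_je_j\Big)^{2/3},\tag{12}$$
where $e_j$ is the Helstrom error between $\sum_{i\le j}A_i$ and $\sum_{k\succ j}A_k$.

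The estimator uses the same single copy as each test. Nuisance parameters are covered by letting $\rho(t)$ be the average state conditioned on $t$.

For commuting states, the optimal answer given a classical outcome changes only once as $\tau$ grows. Reporting that point gives $\mathbb E(|\hat t-t|-\delta)_+=\int e_\delta$. Markov's inequality then gives Eq. (11) with exponent one.

**Corollary 8 (Minimax setting).** Suppose that for every $\tau$ some test errs with probability at most $\overline e$ for each $t$ with $|t-\tau|>\delta$. With $K=\lceil|I|/h\rceil$,
$$1-\overline\eta^*(\delta+h)\le\min\big\{2(K\overline e)^{2/3},\ 4\lceil\log_2(K+1)\rceil\sqrt{\overline e}\big\}.$$

The loss in the exponent cannot be avoided.

**Theorem 9 (Optimality of the exponent).**

(a) For every $q\in(0,1)$ there are states $\rho(0),\dots,\rho(3)$ on $\mathbb C^4$ with the following property. Under the uniform prior, for all $n\ge1$ and $\frac12\le\delta<1$,
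$$\sup_\tau e_{\delta,n}(\tau)\le\tfrac14q^{3n},\qquad1-\eta_n^*(\delta)\ge\tfrac1{16}q^{2n}.$$

(b) For every $N\ge2$ there are states $\rho(0),\dots,\rho(N)$ with the following property. Under the uniform prior, whenever $w=\lfloor2\delta'\rfloor$ satisfies $1\le w<N$,
$$\int e_{1/2}(\tau)\,\mathrm d\tau\le8^{-N},\qquad1-\eta^*(\delta')\ge\frac{4^{-N-w}}{80N(N+1)}.$$

Letting $N\to\infty$ in (b) excludes every exponent above $2/3$ in Eq. (11), for any fixed ratio $h/\delta$ and any prefactor depending on that ratio.

## V. Asymptotic rates in the i.i.d. regime

Define the rates of estimation and of threshold testing by
$$R(\delta)=\liminf_{n\to\infty}-\tfrac1n\log\big(1-\eta_n^*(\delta)\big),\qquad R_{\rm test}(\delta)=\liminf_{n\to\infty}-\tfrac1n\log\sup_\tau e_{\delta,n}(\tau).$$

**Corollary 10 (Attainable rates).** Let $K=\lceil n|I|\rceil$ and $M=(n+1)^{d^2}$. The following hold for every family and prior.

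(a) Apply Theorem 6, with a suitable $\lambda$, to bins of length $1/n$ after Schur–Weyl compression. The resulting error at tolerance $\delta+1/n$ is at most $7\sqrt{KM}\,(1-\eta_n^*(\delta))$. With a suitable choice of the $A_i$, the worst-case error at this tolerance is at most $7(KM)^{3/2}(1-\overline\eta_n^*(\delta))$.

(b) We have $1-\overline\eta_n^*(\delta+1/n)\le KM\,F_\delta^n$.

(c) For all $\delta'>\delta$,
$$R(\delta)\le R_{\rm test}(\delta),\qquad R(\delta')\ge\max\big\{\tfrac23R_{\rm test}(\delta),\,-\log F_\delta\big\}.$$
The family of Theorem 9(a) has $R=\frac23R_{\rm test}=2\log(1/q)$ for $\frac12\le\delta<1$.

The Chernoff divergence satisfies $C(\rho,\sigma)\le-2\log F(\rho,\sigma)$ [15]. Part (b) therefore attains at least half of the Chernoff rate in Theorem 13 of Ref. [1], at any larger tolerance and without assuming that the states commute.

## VI. Guarantees from pairwise fidelities

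Corollary 12 of Ref. [1] states that $1-\overline\eta^*(\delta)\ge F_\delta^2/4$. The next theorem gives upper bounds of the same kind that do not depend on the dimension. Lengths refer to the Bures distance $d_B=\sqrt{2-2F}$.

**Theorem 11 (Converse to the two-point method).**

(a) If $\rho$ is continuous on $I$ and has finite length $\ell$, then for all $n$ and $\delta$,
$$1-\overline\eta_n^*(\delta)\le F_\delta^n+2\big(\sqrt n\,\ell\,F_\delta^n\big)^{2/3}.$$

(b) Suppose that there are constants $\mathcal F_\pm>0$ such that, for all $t,t'\in I$,
$$1-\tfrac18\mathcal F_+(t-t')^2\le F(\rho(t),\rho(t'))\le e^{-\mathcal F_-(t-t')^2/8}.$$
Then, for every $n$, minimax success probability $\eta<1$ is attained at tolerance
$$\delta=\sqrt{\frac3{n\mathcal F_-}\log\frac{6+\mathcal F_+/\mathcal F_-}{1-\eta}}.\tag{13}$$

For regular families, $\mathcal F_-$ and $\mathcal F_+$ bracket the quantum Fisher information. Both equal one for the phase of $|+\rangle$ on an interval of length at most $\pi$. Equation (13) has the same dependence on $n$ and $\eta$ as the leading term of the lower bound in Theorem 18 of Ref. [1]. It needs no preliminary estimate of $t$.

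## VII. Future directions

The factor of three in Theorem 4 requires an optimization under a norm constraint. The linear equation of Theorem 6 avoids it, at the price of $\sqrt D$ in our analysis.

**Open Problem 1 (Closed form).** Is there a closed-form measurement whose binned error is within a constant or logarithmic factor of $\varepsilon_\delta$?

Corollary 8 reaches the exponent $2/3$ only with a polynomial factor in the number of bins.

**Open Problem 2 (Long parameter ranges).** What is the best exponent of $\overline e$ if only polylogarithmic factors in $K$ are allowed?

## VIII. Discussion

For a single bounded parameter, binary hypothesis testing limits PAC metrology from both sides. Helstrom errors give lower and upper bounds on the optimal error, and the worst gap between these bounds is the power $2/3$. This gap is a quantum effect. In Theorem 9(b), all threshold tests have much smaller error than any estimator, even one with a much wider error bar.

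Our measurements are in general collective, and we make no claim about their gate complexity. The proofs use the ordering of the real line and do not cover the joint estimation of several parameters.

---

# Supplementary material

## I. Relation to prior art

For the exact discrimination of finitely many states, Barnum and Knill bounded the error by pairwise fidelities [8]. Later work related it to pairwise Chernoff divergences and binary errors [9–13]. These results concern the case in which $i\prec k$ for all $i<k$. Their sums include neighbouring bins, so they give no high-confidence guarantee when neighbours are hard to distinguish.

Gram–Schmidt measurements appear in Refs. [9,11], where vectors are ordered by eigenvalue. We order a perturbed family by the parameter. Viewing a measurement as a least-squares orthogonalization is familiar from the square-root measurement [16]. Equation (8) parallels Personick's equation for the Bayesian mean squared error [17].

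The factorization in the proof of Theorem 7 is the classical Riesz factorization of triangular matrices [18]. Controlling a triangular pattern by its rectangular corners is the idea behind Arveson's distance formula [19]. The dyadic decomposition in Corollary 8 is the standard one for triangular truncation [20]. The example in Theorem 9(b) uses null vectors of the kind found at the ends of a Su–Schrieffer–Heeger chain [21].

Composite quantum tests can have smaller exponents than their hardest pair [22]. Theorem 9 exhibits a further gap, between composite tests and estimation.

## II. Proof of the orthogonalization principle

*Proof of Theorem 3.* Let $(\phi,\chi)$ be feasible, and let the true bin be $i$. Outcome $j$ of the Gram–Schmidt measurement can be too large only if $j>i$. Since $P_i\phi_i=\phi_i$, these outcomes contribute
$$\|(\mathbb I-P_i)V_i\|_2^2=\|(\mathbb I-P_i)(V_i-\phi_i)\|_2^2\le\|V_i-\phi_i\|_2^2.\tag{S1}$$

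Outcome $j$ is too small exactly when $j\prec i$. If such indices exist, by (2) they form an initial segment $1,\dots,j^*$ with $j^*<K$. Feasibility gives $P_{j^*}\chi_i=0$, so they contribute
$$\|P_{j^*}V_i\|_2^2=\|P_{j^*}(V_i-\chi_i)\|_2^2\le\|V_i-\chi_i\|_2^2.\tag{S2}$$
Summing over $i$ bounds the binned error by the objective value.

Conversely, an estimate matters only through the set of bins for which it is correct. An optimal POVM with finitely many outcomes therefore exists. Dilate it to a projective measurement $P$ and set
$$\phi_i=P(\hat t\le a_i+\delta)V_i,\qquad\chi_i=P(\hat t\ge b_i-\delta)V_i.$$
If $i\prec k$, then $a_i+\delta<b_k-\delta$, and so $\phi_i^\dagger\chi_k=0$. The quantities $\|V_i-\phi_i\|_2^2$ and $\|V_i-\chi_i\|_2^2$ are the probabilities of the two disjoint error events for bin $i$. Their total is $\varepsilon_\delta$. ∎

## III. Proofs for the inequality of Cramér–Rao type

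*Proof of Lemma 5.* Take
$$\chi=\big(V-\tfrac12V\Theta\big)\oplus\big(-\tfrac12V\Theta\big)\oplus\big(-|S|^{1/2}\big).$$
Then
$$\phi^\dagger\chi=(\mathbb I-\tfrac12\Theta)G(\mathbb I-\tfrac12\Theta)-\tfrac14\Theta G\Theta-S=G-\tfrac12(G\Theta+\Theta G)-S,$$
so the pair is feasible by Eq. (7). Its objective value is
$$\tfrac12\|V\Theta^\dagger\|_2^2+\tfrac12\|V\Theta\|_2^2+2\|S\|_1=\sigma(\Theta)^2+2\|S\|_1.$$
Theorem 3 gives the claim. ∎

*Proof of Theorem 4.* Write $\varepsilon=\varepsilon_\delta$. Take an optimal pair $\phi=V-Z'$, $\chi=V-Z$ in Eq. (3), so that $\|Z\|_2^2+\|Z'\|_2^2=\varepsilon$. For $\Theta\in\mathcal T$ we have $\operatorname{Tr}[\Theta^\dagger\phi^\dagger\chi]=0$. Expanding this gives
$$\operatorname{Tr}[\Theta^\dagger G]=\operatorname{Tr}[(V\Theta)^\dagger Z]+\operatorname{Tr}[Z'^\dagger V\Theta^\dagger]-\operatorname{Tr}[\Theta^\dagger Z'^\dagger Z].$$
By Cauchy–Schwarz, the first two terms together have modulus at most $\sqrt{2\varepsilon}\,\sigma(\Theta)$. The last has modulus at most $\|\Theta\|\|Z\|_2\|Z'\|_2\le\varepsilon\|\Theta\|/2$. This proves Eq. (5). It follows that
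$$\mathcal J_\delta\le\max_{s\ge0}\big\{2\sqrt{2\varepsilon}\,s+\varepsilon-s^2\big\}=3\varepsilon.$$

Now let $\Theta$ maximize Eq. (4). The gradient of the objective at $\Theta$ is $2\Gamma$, where
$$\Gamma=\mathcal P\big(G-\tfrac12(G\Theta+\Theta G)\big).$$
The feasible set is convex. Hence every contraction $\Theta'\in\mathcal T$ satisfies
$$\operatorname{Re}\operatorname{Tr}[\Gamma^\dagger\Theta']\le\operatorname{Re}\operatorname{Tr}[\Gamma^\dagger\Theta]=\operatorname{Re}\operatorname{Tr}[\Theta^\dagger G]-\sigma(\Theta)^2=:\nu.$$
So the functional $\operatorname{Tr}[\Gamma^\dagger\,\cdot\,]$ has norm $\nu$ on $(\mathcal T,\|\cdot\|)$. By Hahn–Banach it extends to all matrices with the same norm. The extension has the form $\operatorname{Tr}[S^\dagger\,\cdot\,]$ with $\mathcal PS=\Gamma$ and $\|S\|_1=\nu$. Thus Eq. (7) holds, and Lemma 5 gives $\varepsilon\le\sigma(\Theta)^2+2\nu=\mathcal J_\delta$. ∎

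*Proof of Theorem 6.* The left-hand side of Eq. (8) is a linear map on $\mathcal T$ with positive definite quadratic form
$$B:=\sigma(\Theta)^2+\lambda\|\Theta\|_2^2.$$
The solution therefore exists and is unique. It satisfies $B=\operatorname{Tr}[\Theta^\dagger G]$. Equation (5), the bound $\|\Theta\|\le\|\Theta\|_2$ and Cauchy–Schwarz give
$$B\le\sqrt{2\varepsilon+\varepsilon^2/(4\lambda)}\;\sqrt B.$$
For $\lambda\ge\varepsilon$ we get $B\le9\varepsilon/4$. Since $\|\Theta\|_1\le\sqrt D\|\Theta\|_2$,
$$\sigma(\Theta)^2+2\lambda\|\Theta\|_1\le B+2\sqrt{D\lambda B}\le\tfrac94\varepsilon+3\sqrt{D\lambda\varepsilon}.$$
Lemma 5 with $S=\lambda\Theta$ proves Eq. (9). The last claims follow because $\frac94+3\sqrt2<7$. ∎

## IV. Proof of the two-thirds law

*Proof of Theorem 7.* We first prove Eq. (12) by bounding $\mathcal J_\delta$. Fix a contraction $\Theta\in\mathcal T$ and $\gamma>0$.

**Factorization.** Cholesky factorization in reverse order gives an invertible block upper triangular $Y$ with
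$$YY^\dagger=|\Theta^\dagger|+\gamma\mathbb I.$$
Put $W=Y^{-1}\Theta$. Since $Y^{-1}$ is block upper triangular, property (2) shows that $W\in\mathcal T$. The singular value decomposition of $\Theta$ gives
$$W^\dagger W=\Theta^\dagger(|\Theta^\dagger|+\gamma\mathbb I)^{-1}\Theta\le|\Theta|.$$
In particular $\|Y\|\le\sqrt{1+\gamma}$ and $\|W\|\le1$.

Let $E_j$ project onto $\mathcal E_j$, and define $\Phi_j=VYE_j$ and $X_j=VW^\dagger E_j$. Since $\Theta=YW$,
$$\operatorname{Tr}[\Theta^\dagger G]=\sum_j\operatorname{Tr}[\Phi_j^\dagger X_j].$$
Write $y=\|V\Theta\|_2$ and $z=\|V\Theta^\dagger\|_2$. Because $G$ is a state, Cauchy–Schwarz gives
$$\sum_j\|\Phi_j\|_2^2=\operatorname{Tr}[G|\Theta^\dagger|]+\gamma\le y+\gamma,\qquad\sum_j\|X_j\|_2^2\le\operatorname{Tr}[G|\Theta|]\le z.\tag{S3}$$

**One test for each term.** Let $T_j$ be the Helstrom projector of the $j$-th test for the answer "left". Its error is $e_j=\alpha_j+\beta_j$, where
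$$\alpha_j=\sum_{i\le j}\|(\mathbb I-T_j)V_i\|_2^2,\qquad\beta_j=\sum_{k\succ j}\|T_jV_k\|_2^2.$$
The operator $\Phi_j$ involves only the $V_i$ with $i\le j$, and $X_j$ only the $V_k$ with $k\succ j$. The norm bounds on $Y$ and $W$ thus give
$$\|(\mathbb I-T_j)\Phi_j\|_2^2\le(1+\gamma)\alpha_j,\qquad\|T_jX_j\|_2^2\le\beta_j.$$
Inserting $\mathbb I=(\mathbb I-T_j)+T_j$, we obtain
$$|\operatorname{Tr}[\Phi_j^\dagger X_j]|\le\sqrt{(1+\gamma)\alpha_j}\,\|X_j\|_2+\sqrt{\beta_j}\,\|\Phi_j\|_2.$$
Sum over $j$, apply Cauchy–Schwarz with Eq. (S3), and let $\gamma\to0$. With $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$, the result is
$$|\operatorname{Tr}[\Theta^\dagger G]|\le\sqrt{\alpha z}+\sqrt{\beta y}.$$

**Optimization.** We have $\sigma(\Theta)^2=(y^2+z^2)/2$ and $\max_{y\ge0}\{2\sqrt{\beta y}-y^2/2\}=\frac32\beta^{2/3}$. By Theorem 4 and concavity,
$$\varepsilon_\delta\le\mathcal J_\delta\le\tfrac32\big(\alpha^{2/3}+\beta^{2/3}\big)\le\tfrac32\,2^{1/3}(\alpha+\beta)^{2/3}.$$
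As $\frac32\,2^{1/3}<2$, this proves Eq. (12).

**General priors.** Cover $I$ by bins $[x+(i-1)h,\,x+ih)$ and use tolerance $\delta+h$. Then
$$j\prec k\quad\Longrightarrow\quad a_k-b_j>2\delta.\tag{S4}$$
The two hypotheses of the $j$-th binned test are therefore contained in those of the threshold $b_j+\delta$. Hence $e_j\le e_\delta(x+jh+\delta)$. The average of $\sum_{j\in\mathbb Z}e_\delta(x+jh+\delta)$ over $x$ in an interval of length $h$ is $h^{-1}\int e_\delta$. Choose an offset $x$ that does not exceed this average, and apply Eqs. (1) and (12). ∎

*Proof of Corollary 8.* Use $K$ half-open bins of length $h$, closing the last one, and tolerance $\delta+h$. The POVMs with the $K$ outcomes $a_j+\delta+h$ form a compact convex set. By the minimax theorem, it suffices to prove both bounds for every finitely supported prior. By Eq. (S4) we have $e_j\le\overline e$, so the first bound follows from Eq. (12).

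For the second bound, Lemma 5 with $\Theta=0$ and $S=\mathcal PG$ gives
$$\varepsilon_{\delta+h}\le2\|\mathcal PG\|_1.\tag{S5}$$
We split the pattern $\{i\prec k\}$ into rectangles. Choose the median row $j$ and remove the rectangle $\{i\le j\}\times\{k\succ j\}$. Two patterns of the same type remain. One has rows $i<j$ and columns $k\not\succ j$, and the other has rows $i>j$ and columns $k\succ j$. Iterating gives at most $\lceil\log_2(K+1)\rceil$ levels. The rectangles within one level have disjoint rows and disjoint columns.

Consider a rectangle $J\times J'$ whose sides have prior weights $p_J$ and $p_{J'}$. A single test $T$ separates its two sides. Using $T^2\le T$ and $(\mathbb I-T)^2\le\mathbb I-T$, we get
$$\|V_J^\dagger V_{J'}\|_1\le\|(\mathbb I-T)V_J\|_2\|V_{J'}\|_2+\|V_J\|_2\|TV_{J'}\|_2\le2\sqrt{\overline e\,p_Jp_{J'}}.$$
By Cauchy–Schwarz, each level contributes at most $2\sqrt{\overline e}$ to $\|\mathcal PG\|_1$. ∎

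## V. Optimality of the exponent

In both examples the bins are points, so $\varepsilon_\delta=1-\eta^*(\delta)$.

*Proof of Theorem 9(a).* Take unit vectors $u,v$ with $\langle u|v\rangle=q$. Let $x,x'$ be orthonormal and orthogonal to both. Set
$$\rho(0)=q|u\rangle\langle u|+(1-q)|x\rangle\langle x|,\qquad\rho(1)=|u\rangle\langle u|,$$
$$\rho(3)=q|v\rangle\langle v|+(1-q)|x'\rangle\langle x'|,\qquad\rho(2)=|v\rangle\langle v|.$$

Every nontrivial threshold test is contained in $\{0\}$ versus $\{2,3\}$ or in $\{0,1\}$ versus $\{3\}$. For the first, project onto $\operatorname{span}\{v,x'\}^{\otimes n}$. Only $t=0$ can cause an error, and it does so with probability $q^{3n}$. The second case is symmetric. This proves the bound on $e_{\delta,n}$.

Put $r=q^n$. Factor the bins using their spectral decompositions. Then $V$ contains the columns
$$\tfrac12\sqrt r\,u^{\otimes n},\qquad\tfrac12u^{\otimes n},\qquad\tfrac12v^{\otimes n},\qquad\tfrac12\sqrt r\,v^{\otimes n},$$
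belonging to $t=0,1,2,3$. On these columns set $\Theta_{02}=\Theta_{13}=\sqrt r$ and $\Theta_{03}=-1$, and let all other entries vanish. Then $\Theta\in\mathcal T$ and $\|\Theta\|\le2$.

Each of $V\Theta$ and $V\Theta^\dagger$ has a single nonzero column, of norm $r/2$. Thus $\sigma(\Theta)=r/2$. Also $\operatorname{Tr}[\Theta^\dagger G]=(r^2+r^2-r^2)/4$. Equation (5) becomes
$$r^2/4\le r\sqrt{\varepsilon_\delta/2}+\varepsilon_\delta.$$
This inequality fails if $\varepsilon_\delta\le r^2/16$. ∎

*Proof of Theorem 9(b).* **The family.** Let $m=2^{-N}$. Choose two orthonormal systems $u_1,\dots,u_N$ and $v_1,\dots,v_N$ with
$$\langle u_i|v_k\rangle=\begin{cases}m\,2^{i-k},&k\ge i,\\0,&k<i.\end{cases}$$
This matrix has norm at most $2m\le\frac12$. Such vectors therefore exist, and their joint Gram matrix is at least $\frac12\mathbb I$.

Set $u_0=v_0=u_{N+1}=v_{N+1}=0$. For $t=0,\dots,N$ define
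$$\psi_t=u_{t+1}-2u_t,\qquad\psi_t'=v_t-2v_{t+1}.$$
Both have squared norm at most $5$. Let $\rho(t)$ be $\frac1{10}(|\psi_t\rangle\langle\psi_t|+|\psi_t'\rangle\langle\psi_t'|)$, completed to unit trace on a new vector $x_t$ orthogonal to everything else. Write $p=1/(10(N+1))$, so that $\sqrt p\,\psi_t$ and $\sqrt p\,\psi_t'$ can be taken as columns of $V$.

The reflection $t\mapsto N-t$, $u_i\leftrightarrow v_{N+1-i}$ preserves the construction and exchanges $\psi$ with $\psi'$. We will also use
$$\langle\psi_t|v_k\rangle=0\quad(1\le t<k),\qquad\langle\psi_0|v_k\rangle=m\,2^{1-k}\quad(1\le k\le N).\tag{S6}$$

**Testing.** At tolerance $\frac12$, every nontrivial test is contained in $\{t<j\}$ versus $\{t>j\}$ for some $1\le j<N$. Project onto $\operatorname{span}\{u_k,v_k,x_k:k>j\}$. This space supports all states with $t>j$. By Eq. (S6) and the definition of the overlaps, $\psi_0$ is the only vector with $t<j$ that is not orthogonal to it. The projection of $\psi_0$ has squared norm at most
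$$2\sum_{k>j}m^24^{1-k}\le3m^24^{-j}.$$
The reflected test gives the same bound with $N-j$ in place of $j$. The better of the two has error at most $3p\,m^22^{-N}=3p\,8^{-N}$. The nontrivial thresholds fill an interval of length less than $N$, and $3pN<1$. Hence $\int e_{1/2}\le8^{-N}$.

**Estimation.** At tolerance $\delta'$ we have $t\prec t'$ exactly when $t'-t>w$. For these pairs, let $\Theta$ have the entry $2^{t'-t-N}$ in the row of $\psi_t$ and the column of $\psi'_{t'}$. Let all other entries vanish. Then $\|\Theta\|\le\|\Theta\|_2\le\frac43$.

By Eq. (S6), $(0,N)$ is the only such pair with $\langle\psi_t|\psi'_{t'}\rangle\ne0$. Therefore
$$\operatorname{Tr}[\Theta^\dagger G]=p\,m\,2^{1-N}=2p\,4^{-N}.$$
The telescoping identity $\sum_{t\le s}2^{-t}\psi_t=2^{-s}u_{s+1}$ shows that each nonzero column of $V\Theta$ has norm $\sqrt p\,2^{w+1-N}$. There are at most $N$ such columns. By reflection the same holds for $V\Theta^\dagger$, so $\sigma(\Theta)^2\le pN4^{w+1-N}$.

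With $\varepsilon=1-\eta^*(\delta')$, Eq. (5) gives
$$2p\,4^{-N}\le\sqrt{2\varepsilon\,pN4^{w+1-N}}+\tfrac23\varepsilon.$$
One of the terms on the right is at least $p\,4^{-N}$. In either case $\varepsilon\ge p\,4^{-N-w}/(8N)$, which is the claim. ∎

## VI. Asymptotic rates

*Proof of Corollary 10.* For (a) and (b), use $K$ bins of length $h=1/n$ and tolerance $\delta+h$.

(a) By Schur–Weyl duality, $\rho^{\otimes n}=\bigoplus_\nu\pi_\nu(\rho)\otimes\mathbb I_\nu$. The multiplicity spaces can be discarded and prepared again without knowing $\rho$. Removing them therefore leaves all optimal errors unchanged. There are at most $(n+1)^d$ labels $\nu$, and each $\pi_\nu$ has dimension at most $(n+1)^{d(d-1)/2}$. The compressed states thus have dimension at most $M$, and $D\le KM$. Theorem 6 and Eq. (1) give the Bayesian claim.

For the minimax claim we use the Kiefer–Wolfowitz argument [23]. Consider the closed convex hull of the compressed states in bin $i$. Let $\omega_i$ maximize the determinant over this set, computed on its joint support. First-order optimality gives $\operatorname{Tr}[\omega_i^{-1}\omega]\le M$ for each state $\omega$ of the bin, and hence $\omega\le M\omega_i$.

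Take $A_i=\omega_i/K$, omitting empty bins and renormalizing if necessary. The optimal binned error is then at most $1-\overline\eta_n^*(\delta)$. The worst-case error of any measurement is at most $KM$ times its binned error. Theorem 6 gives the claim.

(b) Fix a prior. The states $\rho^{\otimes n}$ span a real space of dimension at most $(n+1)^{d^2-1}$. By Carathéodory's theorem,
$$A_i=\sum_{s=1}^Mp_{is}\,\rho(t_{is})^{\otimes n},\qquad t_{is}\in C_i,\quad p_{is}\ge0.$$
The norm $\|V_i^\dagger V_k\|_1$ does not depend on how $A_i$ and $A_k$ are factored. Factor them term by term and use the triangle inequality. Equations (S4) and (S5) give
$$\varepsilon_{\delta+h}\le2\sum_{i\prec k}\sum_{s,s'}\sqrt{p_{is}p_{ks'}}\,F_\delta^n\le\Big(\sum_{i,s}\sqrt{p_{is}}\Big)^2F_\delta^n\le KM\,F_\delta^n.$$
This holds for every prior, so the minimax theorem applies as in Corollary 8.

(c) The upper bound is Eq. (10). The lower bounds follow from (b) and from Eq. (11) with $h=\delta'-\delta$, using $\int e_{\delta,n}\le|I|\sup_\tau e_{\delta,n}(\tau)$.

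For the four-state family, Theorem 9(a) gives $R\le2\log(1/q)$ and $R_{\rm test}\ge3\log(1/q)$. Equation (12) with point bins gives $R\ge\frac23R_{\rm test}$ at the same tolerance. All three inequalities are therefore equalities. ∎

## VII. Guarantees from pairwise fidelities

*Proof of Theorem 11.* Write $\omega(t)=\rho(t)^{\otimes n}$. Divide $I$ into $K$ consecutive bins of length at most $2\delta$. For each pair $i\prec k$, use the polar decomposition to factor
$$\sqrt{\omega(a_i)}\sqrt{\omega(b_k)}=X_{ik}^\dagger Y_{ik},\qquad\|X_{ik}\|_2^2=\|Y_{ik}\|_2^2=f_{ik}:=F(\omega(a_i),\omega(b_k)).$$
Give each pair its own auxiliary space, orthogonal to all the others. Define
$$\phi_i=\sqrt{\omega(a_i)}\oplus\bigoplus_{k\succ i}X_{ik},\qquad\chi_k=\sqrt{\omega(b_k)}\oplus\bigoplus_{i\prec k}(-Y_{ik}).$$
Then $\phi_i^\dagger\chi_k=0$ whenever $i\prec k$.

Perform the Gram–Schmidt measurement of $\phi$. For $t\in C_i$, Eqs. (S1) and (S2) hold with $V_i$ replaced by $\sqrt{\omega(t)}\,U$ for any unitary $U$. By Uhlmann's theorem, $\min_U\|\sqrt\omega\,U-\sqrt{\omega'}\|_2=d_B(\omega,\omega')$. Optimizing $U$ separately in the two equations bounds the error at $t$ by
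$$d_B(\omega(t),\omega(a_i))^2+d_B(\omega(t),\omega(b_i))^2+\sum_{k\succ i}f_{ik}+\sum_{j\prec i}f_{ji}.\tag{S7}$$

(a) Since $1-F^n\le n(1-F)$, the curve $\omega$ has length $\ell_n\le\sqrt n\,\ell$. Put $f=F_\delta^n$ and choose $K$ bins of equal Bures length. If none is longer than $2\delta$ in the parameter, Eq. (S7) gives
$$1-\overline\eta_n^*(\delta)\le(\ell_n/K)^2+Kf.$$
If some bin is longer, its endpoints show that $f\ge1-(\ell_n/K)^2/2$. The right-hand side is then at least one, so the bound still holds. Take $K=\max\{1,\lceil(\ell_n^2/f)^{1/3}\rceil\}$, or let $K\to\infty$ if $f=0$.

(b) Put $x=\delta\sqrt{n\mathcal F_-}$ and $\kappa=\mathcal F_+/\mathcal F_-$. The tolerance in Eq. (13) has $x\ge1$. We may assume $|I|>2\delta$, since otherwise the midpoint of $I$ is always correct.

Let $u=2e^{-x^2/6}$ and $h=u/\sqrt{n\mathcal F_-}\le2\delta$. Divide $I$ into equal bins whose length lies between $h/2$ and $h$. The two Bures terms in Eq. (S7) sum to at most $n\mathcal F_+h^2/4=\kappa e^{-x^2/3}$. Each of the two sums is at most
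$$\sum_{s\ge0}e^{-(2x+su/2)^2/8}\le e^{-x^2/2}\sum_{s\ge0}e^{-sxu/4}\le e^{-x^2/2}\Big(1+\frac4{xu}\Big)\le3e^{-x^2/3}.$$
The worst-case error is therefore at most $(\kappa+6)e^{-x^2/3}$. At the tolerance in Eq. (13), this equals $1-\eta$. ∎
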